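# Optimal Proportionality for Cohesive Groups in Public Decisions with Many Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much representation cohesive groups can be guaranteed when every public issue has at most $d$ alternatives. Chingoma, Grandi and Novaro state a guarantee of $2/d$ for cohesiveness-EJR without constraints. We show that, if the additive loss may depend on $d$ and on the factor but not on the size of the election, the supremum of the achievable factors is exactly
$$c_d=\min_{q\in\{1,2,\dots\}}\Big(\frac1q+\frac{q-1}{d}\Big)\sim\frac{2}{\sqrt d}.$$
Lotteries attain $c_d$ in expectation with no additive loss. Still without constraints, a polynomial-time rule with inverse-square weights attains the factor $2/(1+\sqrt{d+1})$ with additive loss $2$. Under an arbitrary constraint that the ballots themselves satisfy, a lottery over the ballots attains $2/(1+\sqrt d)$ in expectation, and this is optimal when $d$ is a square.

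## 1 Introduction

Picture a town that lets its residents plan next year's programme for the community hall. Each week is a separate issue, and the hall can host a concert, a market, a sports event, and so on. A fifth of the residents want concerts in the ten summer weeks, but they disagree about the rest of the year. They may argue that a fifth of the population should be pleased in about a fifth of the weeks, and point to ten weeks in which this could be done.

This is the demand of *cohesiveness-EJR*, and it cannot always be met: four other groups of the same size may have other plans for the same ten weeks. The town then has two ways to please our group. It can *(i)* give the group a share of the weeks on which it agrees, and it can *(ii)* please its members separately in the remaining weeks. The second way becomes less effective as the number $d$ of alternatives per week grows.

Chingoma, Grandi and Novaro (2024), henceforth CGN, make this dependence explicit. They define an approximate form of the axiom, and state that the method of equal shares (MES) achieves the factor $2/d$ in unconstrained elections. We ask what the *best possible* factor is, as a function of $d$.

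Our main result answers this for every $d$. Suppose that $q$ equal groups claim the same $1/q$-fraction of the issues. Then *(i)* yields a $1/q$-fraction of a group's claim and *(ii)* yields a further $(q-1)/d$. We prove that, in the limit of large claims, no unconstrained election is worse than the worst of these, however its groups overlap and whatever their sizes. The optimal factor is therefore
$$c_d=\min_{q\in\{1,2,\dots\}}\Big(\frac1q+\frac{q-1}{d}\Big).$$
For $d=2,3,4,5,6$ it equals $1,\ 5/6,\ 3/4,\ 7/10,\ 2/3$. For $d=100$ it is $0.19$, whereas $2/d=0.02$.

We then show that MES and Proportional Approval Voting (PAV) can return outcomes with a factor of only $O(1/d)$, while a simple change to the weights of PAV is asymptotically optimal. Finally, we show that the asymptotic factor $2/\sqrt d$ survives constraints, provided that the ballots are feasible. This holds in expectation for every constraint, and for a single outcome when the constraint splits into blocks of bounded size. Table 1 collects the results.

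Section 2 reviews earlier work, and Section 3 sets out the model and three tools. Section 4 determines the optimal factor, Section 5 presents the efficient rule, and Section 6 adds constraints. Section 7 lists what remains open.

## 2 Related Work

The closest work is that of CGN, whose model and axiom we use. Their Proposition 12 and Table 1 state the factor $2/d$, with additive loss $1$, for MES without constraints. They give no upper bound in terms of $d$. We do not rely on their statement, and Example 1 shows that it fails under some tie-breaking.

Justified representation originates in committee elections (Aziz et al., 2017). Freeman, Kahng and Pennock (2020) brought its cohesiveness-based form to binary decisions. They gave a randomised rule that guarantees cohesive groups $29/32$ of their claim in expected average satisfaction. The case $d=2$ of our Theorem 6 raises this ratio to $1$.

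Chandak, Goel and Peters (2024) allow many alternatives. They show that the cohesiveness-based requirement can be unsatisfiable, and that PAV satisfies the weaker agreement-based one. The latter promises about $\ell^2/m$ to a group that agrees on $\ell$ of the $m$ issues and forms an $\ell/m$-fraction of the voters, so it gives no constant factor for our question. Skowron and Górecki (2022) study agreement-based guarantees on binary issues. For interdependent issues, Brill et al. (2023) study conditional ballots, and Masařík, Pierczyński and Skowron (2024) study general constraints with a different notion of entitlement.

Three of our techniques are borrowed. Cheng et al. (2020) obtain fair lotteries over committees from the minimax theorem. Aziz, Bogomolnaia and Moulin (2019) derive guarantees on average satisfaction from the Nash product. Aziz et al. (2018) introduce local search with a threshold for PAV and analyse it by summing over moves.

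| Setting (at most $d$ alternatives per issue) | Achievable factor | Upper bound |
|---|---|---|
| Unconstrained, lotteries | $c_d$ (Thm. 6) | $c_d$ (Prop. 4) |
| Unconstrained, single outcome | every $\alpha<c_d$, with additive loss depending on $\alpha,d$ (Thm. 7) | $c_d$ (Prop. 4) |
| Unconstrained, single outcome, polynomial time | $\frac{2}{1+\sqrt{d+1}}$, with additive loss $2$ (Thm. 8) | $c_d$ (Prop. 4) |
| Any constraint, feasible ballots, lotteries | $\frac{2}{1+\sqrt d}$ (Thm. 9) | $c_d$, and $\frac{2}{1+\sqrt d}$ for square $d$ (Prop. 10) |
| Blocks of at most $k$ issues, feasible ballots, single outcome | every $\alpha<\frac{2}{1+\sqrt d}$, with additive loss depending on $\alpha,d,k$ (Cor. 11) | $c_d$ (Prop. 4) |

*Table 1: Summary of the results. Every factor in the table is asymptotic to $2/\sqrt d$.*

## 3 The Model

There are $n$ voters, forming the set $N$, and $m$ issues, indexed by $t\in[m]$. Issue $t$ has a domain $D_t$ with $2\le|D_t|\le d$. Voter $i$ submits a ballot $\boldsymbol b_i\in D_1\times\dots\times D_m$, and $N(t,a)$ is the set of voters who choose alternative $a$ on issue $t$.

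A *constraint* is a non-empty set $\mathcal C\subseteq D_1\times\dots\times D_m$ of feasible outcomes. The instance is *unconstrained* if $\mathcal C$ is the whole product. The ballots are *consistent* if they all lie in $\mathcal C$.

The *satisfaction* $u_i(\boldsymbol w)$ is the number of issues on which the outcome $\boldsymbol w$ agrees with $\boldsymbol b_i$. For a non-empty group $G\subseteq N$, we write $u_G(\boldsymbol w)$ for the average satisfaction of its members.

### 3.1 Proportionality via Cohesiveness

Let $T$ be a non-empty set of issues. A group $G$ is *$T$-cohesive* if its members agree with each other on every issue in $T$ and $|G|\ge|T|\,n/m$. It has a *deviation* from $\boldsymbol w$ on a non-empty set $S\subseteq T$ if it disagrees with $\boldsymbol w$ on every issue in $S$, and adopting its choices on $S$ turns $\boldsymbol w$ into a feasible outcome.

**Definition 1 ($\alpha$-$\mathrm{cohEJR}_{\mathcal C}$-$\beta$; CGN).** Let $\alpha\in(0,1]$ and let $\beta$ be a positive integer. A feasible outcome $\boldsymbol w$ provides $\alpha$-$\mathrm{cohEJR}_{\mathcal C}$-$\beta$ if every $T$-cohesive group with a deviation on some $S\subseteq T$ contains a voter $i$ with $u_i(\boldsymbol w)\ge\alpha|T|-\beta$.

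Our positive results are stronger than this definition requires. They bound the average satisfaction of the group, and they do not ask for a deviation. For lotteries we use the following counterpart.

**Definition 2 ($\rho$-representative lottery).** A probability distribution over $\mathcal C$ is *$\rho$-representative* if $\mathbb E[u_G(\boldsymbol w)]\ge\rho|T|$ for every $T$ and every $T$-cohesive group $G$.

### 3.2 Lotteries and Weights

List all pairs $(G_j,T_j)$ such that $G_j$ is $T_j$-cohesive. We may assume that there is at least one. Let $\lambda$ be a probability distribution over these pairs, and let each pair spread its weight evenly over its members:
$$y_i=\sum_{j:\,i\in G_j}\frac{\lambda_j}{|G_j|}.$$
The weights $y_i$ sum to $1$. Write $y(G)=\sum_{i\in G}y_i$ and $y_{t,a}=y(N(t,a))$.

Say that pair $j$ *claims* $(t,a)$ if $t\in T_j$ and $G_j\subseteq N(t,a)$. Let $z_{t,a}$ be the sum of $\lambda_j$ over the pairs that claim $(t,a)$. Intuitively, $y_{t,a}$ is all the support for an alternative, and $z_{t,a}$ is the part of it that comes with a claim.

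**Lemma 1.** *Let $F\subseteq\mathcal C$. Suppose that for every $\lambda$ some $\boldsymbol w\in F$ satisfies $\sum_t y_{t,w_t}\ge\rho\sum_{t,a}z_{t,a}$. Then some lottery over $F$ is $\rho$-representative.*

*Proof.* We have $\sum_ty_{t,w_t}=\sum_j\lambda_ju_{G_j}(\boldsymbol w)$ and $\sum_{t,a}z_{t,a}=\sum_j\lambda_j|T_j|$. Apply the minimax theorem to the finite zero-sum game with payoff $u_{G_j}(\boldsymbol w)-\rho|T_j|$. ∎

The next lemma contains everything that we use about the way in which cohesive groups can overlap. Throughout, a quotient with numerator $z_{t,a}=0$ is read as $0$.

**Lemma 2.** *For every $\lambda$ we have $z_{t,a}\le y_{t,a}$ for all $t,a$, and*
$$\sum_t\sum_a\frac{z_{t,a}}{y_{t,a}}\le m,\tag{1}$$
$$\sum_t\Big(\sum_a\sqrt{z_{t,a}}\Big)^2\le m.\tag{2}$$

*Proof.* Discard the pairs with $\lambda_j=0$. A pair that claims $(t,a)$ places all its weight inside $N(t,a)$, so $z_{t,a}\le y_{t,a}$.

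For (1), the Cauchy–Schwarz inequality gives $|G_j|^2\le y(G_j)\sum_{i\in G_j}1/y_i$. Hence
$$\sum_j\frac{\lambda_j|G_j|}{y(G_j)}\le\sum_j\frac{\lambda_j}{|G_j|}\sum_{i\in G_j}\frac1{y_i}=\big|\{i:y_i>0\}\big|\le n.$$
If pair $j$ claims $(t,a)$, then $y_{t,a}\ge y(G_j)$. So the left side of (1) is at most $\sum_j\lambda_j|T_j|/y(G_j)$. This is at most $m$, because $|T_j|\le m|G_j|/n$.

For (2), fix $t$. The sets $N(t,a)$ partition $N$, so Cauchy–Schwarz gives
$$\Big(\sum_a\sqrt{z_{t,a}}\Big)^2\le n\sum_a\frac{z_{t,a}}{|N(t,a)|}\le\sum_{j:\,t\in T_j}\frac{n\lambda_j}{|G_j|}.$$
Summing over $t$ yields $\sum_j\lambda_j\,n|T_j|/|G_j|\le m$. ∎

Our last tool turns lotteries into outcomes. Call $\mathcal C$ *$k$-decomposable* if the issues can be partitioned into blocks of size at most $k$ so that $\mathcal C$ is a product of one arbitrary constraint per block. An unconstrained instance is $1$-decomposable and has consistent ballots.

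**Lemma 3.** *Suppose that $\mathcal C$ is $k$-decomposable, the ballots are consistent, and a $\rho$-representative lottery exists, where $\rho\ge0$. For every $\varepsilon\in(0,1)$ there is an outcome $\boldsymbol w\in\mathcal C$ such that every $T$-cohesive group $G$ has*
$$u_G(\boldsymbol w)\ge(1-\varepsilon)\rho|T|-\frac{2k}{\varepsilon}\ln\frac{8dk}{\varepsilon^2}.$$

*Proof.* Take any probability vector $y$ on the voters, and select the ballot of voter $i$ with probability $y_i$. The expected $y$-weighted satisfaction is $\sum_{t,a}y(N(t,a))^2\ge m/d$. By the minimax theorem, there is therefore a lottery over the ballots that gives every voter expected satisfaction at least $m/d$.

Put $\delta=\varepsilon/2$. Mix this lottery, with probability $\delta$, with the $\rho$-representative one. Let $\mu_i$ be the resulting expected satisfaction of voter $i$, and let $\mu_G$ be its average over $G$. Every $T$-cohesive group has $\mu_G\ge(1-\delta)\rho|T|+\delta m/d$.

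Now draw each block independently from its marginal distribution. The outcome is feasible, and $u_i$ is a sum of independent variables $X\in[0,k]$ with total mean $\mu_i$. By convexity, $e^{-\delta X/k}\le1-(1-e^{-\delta})X/k$. Since $1-e^{-\delta}\ge\delta(1-\delta/2)$, we obtain
$$\mathbb E\big[e^{-\delta u_i/k}\big]\le e^{-\delta(1-\delta/2)\mu_i/k}.$$
Hence some feasible $\boldsymbol w$ satisfies
$$\sum_{i\in N}\exp\Big(\frac\delta k\big((1-\delta/2)\mu_i-u_i(\boldsymbol w)\big)\Big)\le n.$$
Restrict the sum to a $T$-cohesive group $G$, apply Jensen's inequality, and use $n/|G|\le m$. This gives
$$u_G(\boldsymbol w)\ge(1-\delta/2)\mu_G-\frac k\delta\ln m\ge(1-\varepsilon)\rho|T|+\frac{\delta m}{2d}-\frac k\delta\ln m.$$
Finally, $\ln m\le m/A+\ln A$ for every $A>0$. Taking $A=2dk/\delta^2$ completes the proof. ∎

## 4 Justified Representation without Constraints

Recall that $c_d=\min_q\big(1/q+(q-1)/d\big)$. The AM–GM inequality and the choice $q=\lceil\sqrt d\,\rceil$ give
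$$\frac2{\sqrt d}-\frac1d\le c_d\le\frac2{\sqrt d},$$
with equality on the left exactly when $d$ is a square. We begin with the negative result.

**Proposition 4.** *Let $d\ge2$. For every $\rho>c_d$, some unconstrained instance has no $\rho$-representative lottery. For every $\alpha\in(c_d,1]$ and every $\beta$, some unconstrained instance has no outcome that provides $\alpha$-$\mathrm{cohEJR}_{\mathcal C}$-$\beta$.*

*Proof.* Let $q$ attain the minimum defining $c_d$. Since $c_d\le1$, we have $q\le d$. Take $m=qs$ issues with domain $[d]$. Let $T_0$ consist of $s$ of them, and let $R$ contain the rest. For each $j\in[q]$ and $\boldsymbol v\in[d]^R$, create a voter who chooses $j$ throughout $T_0$ and chooses $\boldsymbol v$ on $R$. The voters with a given $j$ form a $T_0$-cohesive group $N_j$ of size $n/q$.

Every outcome gives each $N_j$ an average satisfaction of exactly $(q-1)s/d$ from $R$. Under any lottery, some $N_j$ wins at most $s/q$ issues of $T_0$ in expectation. Its expected average satisfaction is at most $c_ds$, which proves the first claim.

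For the second, choose a rational $\varepsilon>0$ with $\alpha(1-\varepsilon)>c_d+\varepsilon$. Then choose $s\ge\varepsilon^{-3}$ such that $\varepsilon s$ is an integer and $\alpha(1-\varepsilon)s-\beta>(c_d+\varepsilon)s$.

Fix an outcome $\boldsymbol w$ and a group $N_j$ that wins at most $s/q$ issues of $T_0$. For a uniformly random member of $N_j$, the satisfaction from $R$ is binomial, with mean $(q-1)s/d$ and variance at most $s$. By Chebyshev's inequality, it exceeds its mean by more than $\varepsilon s$ with probability at most $1/(\varepsilon^2s)\le\varepsilon$.

Thus some $G\subseteq N_j$ with $|G|\ge(1-\varepsilon)n/q$ has $u_i(\boldsymbol w)\le(c_d+\varepsilon)s$ for all $i\in G$. This group is $T$-cohesive for any $T\subseteq T_0$ of size $(1-\varepsilon)s$, and all its members have satisfaction below $\alpha|T|-\beta$. In particular it loses some issue of $T$, and it has a deviation on that issue. ∎

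To match this bound, we combine (1) and (2) one issue at a time. For $x=j+s$, with $j\ge0$ an integer and $0\le s<1$, define
$$Q(x)=(j+\sqrt s)^2.$$
This function agrees with $x^2$ at the integers and exceeds it in between. The excess is what lets us restrict the minimum in $c_d$ to integers.

**Lemma 5.** *Let $d\ge3$. Put $\kappa=3/4$ if $d=3$, and $\kappa=2/3$ otherwise. For all $p\ge1/d$ and $x\ge0$ with $px\le1$,*
$$p+\frac\kappa d\,(x-1)+\frac{1-\kappa}d\,\big(pQ(x)-1\big)\ge c_d\,px.\tag{3}$$

*Proof.* For $x=0$, the inequality reads $p\ge1/d$. For fixed $x>0$ both sides are affine in $p$, so it suffices to check $p=1/d$ and $p=1/x$.

**Case $p=1/d$.** Here (3) is equivalent to $\kappa+(1-\kappa)Q(x)/(dx)\ge c_d$. Since $Q(x)\ge j^2+s\ge x$, it is enough that $\kappa+(1-\kappa)/d\ge c_d$. For $d=3$, both sides equal $5/6$. For $d\ge4$,
$$\frac23+\frac1{3d}\ge\frac12+\frac1d\ge c_d.$$

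**Case $p=1/x$.** After multiplication by $dx$, inequality (3) becomes
$$h(x)+(1-\kappa)\big(Q(x)-x^2\big)\ge0,\qquad\text{where } h(x)=x^2-(dc_d+1)x+d.\tag{4}$$
Write $x=j+s$ as above. Since $\sqrt s\,(1+\sqrt s)\le2$, we have $2(\sqrt s-s)\ge s(1-s)$. Therefore
$$Q(x)-x^2=2j(\sqrt s-s)+s(1-s)\ge(j+1)\,s(1-s)\ge0.\tag{5}$$

Suppose first that $d\ge4$. If $x\le2$, then $c_d\le1/2+1/d$ gives $h(x)\ge(x-2)(x-d/2)\ge0$, and (4) follows. Let $x>2$, so that $j\ge2$. For each positive integer $q$,
$$h(q)=dq\Big(\frac1q+\frac{q-1}d-c_d\Big)\ge0.$$
As $h$ is a monic quadratic,
$$h(x)=(1-s)h(j)+s\,h(j+1)-s(1-s)\ge-s(1-s).$$
Since $(1-\kappa)(j+1)\ge1$, inequality (5) gives (4).

Now suppose that $d=3$. Then $h(x)=(x-2)(x-3/2)$, which can be negative only when $j=1$. In that case, (5) shows that the left side of (4) is at least
$$(1-s)\Big(\frac12-s\Big)+\frac{s(1-s)}2=\frac{(1-s)^2}2\ge0.\qquad∎$$

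**Theorem 6.** *Every unconstrained instance with at most $d$ alternatives per issue has a $c_d$-representative lottery.*

*Proof.* We treat binary issues separately.

**Case $d\ge3$.** Fix $\lambda$. For each issue $t$, put
$$p_t=\max_ay_{t,a},\qquad x_t=\frac1{p_t}\sum_az_{t,a}.$$
Then $p_t\ge1/d$. Also $p_tx_t\le1$, because $z_{t,a}\le y_{t,a}$. Since $y_{t,a}\le p_t$, inequality (1) gives $\sum_tx_t\le m$.

For fixed $t$, the numbers $z_{t,a}/p_t$ lie in $[0,1]$ and sum to $x_t$. On the polytope of all such vectors, the sum of square roots is concave, so it is minimised at a vertex. A vertex has at most one coordinate outside $\{0,1\}$. Hence $\big(\sum_a\sqrt{z_{t,a}}\big)^2\ge p_tQ(x_t)$, and (2) gives $\sum_tp_tQ(x_t)\le m$.

Now sum (3) over all issues. The terms with coefficients $\kappa/d$ and $(1-\kappa)/d$ have non-positive totals, so
$$\sum_tp_t\ge c_d\sum_tp_tx_t=c_d\sum_{t,a}z_{t,a}.$$
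The outcome that selects an alternative of weight $p_t$ on each issue thus meets the condition of Lemma 1.

**Case $d=2$.** Here $c_2=1$. Choose a lottery that maximises $\sum_i\ln\mu_i$, where $\mu_i$ is the expected satisfaction of voter $i$. All $\mu_i$ are positive, as they are under the uniform lottery. Give voter $i$ the weight $\omega_i=1/\mu_i$, and let $p_t$ be the largest total weight of an alternative on issue $t$. By first-order optimality, only alternatives of weight $p_t$ have positive probability. Therefore $\sum_tp_t=\sum_i\omega_i\mu_i=n$.

Let $G$ be $T$-cohesive, with total weight $\omega(G)$ and expected average satisfaction $\mu_G$. If $G$ wins every issue of $T$ with certainty, then $\mu_G\ge|T|$. Otherwise, on some issue of $T$ its opponents have weight at least $\omega(G)$. The total weight of all voters is then at least $2\omega(G)$, so $p_t\ge\omega(G)$ on *every* issue. By Jensen's inequality,
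$$n\ge m\,\omega(G)\ge\frac{m|G|}{\mu_G}.$$
Thus $\mu_G\ge m|G|/n\ge|T|$. ∎

We can now answer our main question.

**Theorem 7.** *Fix $d\ge2$. The number $c_d$ is the supremum of those $\alpha$ for which there is a $\beta$ such that every unconstrained instance with at most $d$ alternatives per issue has an outcome providing $\alpha$-$\mathrm{cohEJR}_{\mathcal C}$-$\beta$. For $\alpha=(1-\varepsilon)c_d$ with $\varepsilon\in(0,1)$, one can take $\beta=\lceil(2/\varepsilon)\ln(8d/\varepsilon^2)\rceil$.*

*Proof.* Proposition 4 excludes every $\alpha>c_d$. For the converse, apply Lemma 3 with $k=1$ to the lottery of Theorem 6. Some member of each group has at least the group's average satisfaction. ∎

In particular, with three alternatives no additive relaxation of cohesiveness-EJR is always satisfiable, and the best factor is $5/6$.

## 5 Justified Representation via Local Search

Theorem 7 does not come with an efficient rule. We first check that the two usual candidates fall short. Both examples are unconstrained and use the domain $[d]$ on every issue.

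In MES with unit pricing, each voter has a budget of $m$ and each decision costs $n$. The rule repeatedly buys, on an undecided issue, the alternative whose supporters can pay for it with the smallest maximal payment. Ties are broken arbitrarily.

**Example 1.** Take two groups of $d$ voters and $m=2ds$ issues, of which $ds$ form a set $T$. On $T$, the first group chooses $1$ and the second chooses $2$. Outside $T$, the $j$-th voter of each group always chooses $j$. Both groups are $T$-cohesive.

Buying an issue of $T$ costs each supporter $2$, and buying any other issue costs each supporter at least $d$. MES may therefore sell all of $T$ to the second group, which exhausts that group's budget. Each voter of the first group then buys $s$ of the remaining issues alone, which decides them all. She ends with satisfaction $s=|T|/d$. For $s\ge2$, this is less than $2|T|/d-1$. △

PAV maximises $\sum_iH(u_i(\boldsymbol w))$, where $H(u)=1+1/2+\dots+1/u$.

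**Example 2.** Let $d\ge3$, let $\ell$ be a positive multiple of $d-1$, and put $s=3\ell/(d-1)$ and $m=2d\ell$. Take groups $G$, $R$ and $M$ of sizes $(d-1)s$, $(d-1)(\ell+s)$ and $2(m-4\ell)$. On a set $T$ of $\ell$ issues they choose $1$, $2$ and $3$, respectively. Outside $T$, group $M$ chooses $d$, while $G$ and $R$ each split into $d-1$ equal parts, with the $a$-th part choosing $a$. Since $n=2m+(d-3)\ell\le3m$, the group $G$ is $T$-cohesive.

Let $\boldsymbol w$ select $2$ on $T$. Outside $T$, let it select each $a<d$ on $s$ issues, and $d$ on the others. The satisfactions in the three groups are $s$, $\ell+s$ and $m-4\ell$.

Give voter $i$ the weight $1/u_i(\boldsymbol w)$. On $T$, the three supported alternatives have weights $d-1$, $d-1$ and $2$. Outside $T$, every alternative has weight $2$. So $\boldsymbol w$ maximises weighted satisfaction. Since $H(u')-H(u)\le(u'-u)/u$ for $u\ge1$, it also maximises the PAV score. Yet every member of $G$ receives only $3|T|/(d-1)$. △

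The remedy is to let the weights of satisfied voters decay faster.

**Definition 3 (Local Search Inverse-Square Voting, LS-ISV).** The score of an outcome $\boldsymbol w$ is
$$\sum_{i\in N}\sum_{r=1}^{u_i(\boldsymbol w)}\frac1{(r+1)^2}.$$
Start from any outcome. While changing the decision on one issue raises the score by at least $n/(m+2)^4$, make such a change. Return the final outcome.

The rule does not depend on $d$, but it is asymptotically optimal as $d$ grows.

**Theorem 8.** *On unconstrained instances with at most $d$ alternatives per issue, LS-ISV runs in polynomial time. Its outcome $\boldsymbol w$ gives every $T$-cohesive group $G$*
$$u_G(\boldsymbol w)>\frac{2|T|}{1+\sqrt{d+1}}-2.$$
*In particular, it provides $\frac2{1+\sqrt{d+1}}$-$\mathrm{cohEJR}_{\mathcal C}$-$2$.*

*Proof.* Scores lie between $0$ and $n$, so the rule makes at most $(m+2)^4$ changes.

Write $\ell=|T|$, $B=(m-\ell)/d$, $u_i=u_i(\boldsymbol w)$ and $v_i=u_i+2$. Voter $i$'s contribution to the score rises by $g_i=1/v_i^2$ if she gains an issue, and falls by $f_i=1/(u_i+1)^2$ if she loses one. We have $f_i\ge g_i$ and
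$$u_if_i=\frac1{v_i}-\frac1{v_i(u_i+1)^2}\le\frac1{v_i}-\frac1{(m+2)^3}.\tag{6}$$

Consider the following weighted moves from $\boldsymbol w$, some of which may change nothing:

- for each $t\in T$, adopt the choice of $G$, with weight $1$;
- for each $t\notin T$ and each $a\in D_t$, adopt $a$, with weight $1/|D_t|$.

The total weight is $m$. As the rule has stopped, the weighted sum of the score changes is less than $n/(m+2)^3$.

Let $e_{i,t}$ be $1$ if voter $i$ agrees with $\boldsymbol w$ on issue $t$, and $0$ otherwise. On an issue $t\notin T$, her contribution to the weighted sum is at least $g_i/d-e_{i,t}f_i$. On an issue $t\in T$, it is at least $g_i-e_{i,t}f_i$ if $i\in G$, and at least $-e_{i,t}f_i$ otherwise. Summing and using (6), we get
$$\sum_{i\in G}\Big(\frac{\ell+B}{v_i^2}-\frac1{v_i}\Big)+\sum_{i\notin G}\Big(\frac B{v_i^2}-\frac1{v_i}\Big)<0.\tag{7}$$

If $\ell<m$, each term of the second sum is at least $-1/(4B)$. By cohesiveness, there are at most $|G|(m-\ell)/\ell=|G|dB/\ell$ such terms. So the second sum is at least $-|G|d/(4\ell)$. This also holds if $\ell=m$, when the sum is empty.

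Drop $B$ from the first sum and multiply (7) by $\ell/|G|$. With $r_i=\ell/v_i$, the average of $r_i^2-r_i$ over $G$ is less than $d/4$. By convexity, the average $r$ of the $r_i$ satisfies $r^2-r<d/4$, so $r<(1+\sqrt{d+1})/2$. Convexity also gives $r\ge\ell/(u_G(\boldsymbol w)+2)$, and the claim follows. ∎

## 6 Justified Representation with Constraints

Under a constraint, we can no longer select the heaviest alternative on each issue. If the ballots are consistent, however, we can always select one of them. This costs surprisingly little. Put
$$\gamma_d=\frac2{1+\sqrt d}.$$

**Theorem 9.** *For every constraint $\mathcal C$ with at most $d$ alternatives per issue and every profile of consistent ballots, some lottery over the submitted ballots is $\gamma_d$-representative.*

*Proof.* Write $\gamma=\gamma_d$ and fix $\lambda$. If we select the ballot of voter $i$ with probability $y_i$, the expectation of $\sum_ty_{t,w_t}$ is $\sum_{t,a}y_{t,a}^2$. By Lemma 1, it suffices to show that this is at least $\gamma\sum_{t,a}z_{t,a}$. By (1), this follows once we prove, for each issue, that
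$$\sum_ay_a^2-\frac1d\ \ge\ \sum_a\frac{z_a}{y_a}\Big(\gamma y_a-\frac1d\Big).\tag{8}$$
Here we have dropped the index $t$ and padded the domain to $d$ alternatives with $y_a=z_a=0$.

The left side of (8) equals $\sum_a(y_a-1/d)^2$. Let $A=\{a:\gamma y_a>1/d\}$ and $s=|A|$. If $s=0$, the right side is non-positive and we are done. Also $s<d$, since $\gamma<1$ and the $y_a$ sum to $1$.

Put $\delta=\sum_{a\in A}(y_a-1/d)$. As $0\le z_a/y_a\le1$, the right side of (8) is at most
$$\sum_{a\in A}\Big(\gamma y_a-\frac1d\Big)=\gamma\delta-\frac{(1-\gamma)s}d.$$
Apply Cauchy–Schwarz to $A$ and to its complement, and then the AM–GM inequality:
$$\sum_a\Big(y_a-\frac1d\Big)^2\ge\frac{\delta^2}s+\frac{\delta^2}{d-s}\ge\frac{d\,\delta^2}{s(d-1)}\ge\gamma\delta-\frac{\gamma^2(d-1)}4\cdot\frac sd.$$
Since $\gamma^2(d-1)/4=1-\gamma$, this proves (8). ∎

When $d$ is a square, no other lottery over feasible outcomes has a better worst case.

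**Proposition 10.** *Let $d=q^2$ for an integer $q\ge2$. There is an instance with $d$ alternatives per issue and consistent ballots in which no lottery is $\rho$-representative for any $\rho>\gamma_d$.*

*Proof.* Take $q$ issues with domain $[d]$. For each $j\in[q]$, let the group $N_j$ contain one voter for every ballot that chooses alternative $1$ on issue $j$ and on no other issue. Let $\mathcal C$ be the set of all these ballots. Each $N_j$ has size $n/q$ and is $\{j\}$-cohesive.

On each issue, alternative $1$ is chosen by a $1/q$-fraction of the voters. Every other alternative is chosen by a fraction $(1-1/q)/(d-1)=1/(q(q+1))$. Each feasible outcome uses alternative $1$ exactly once, so its average satisfaction over all voters is
$$\frac1q+\frac{q-1}{q(q+1)}=\frac2{q+1}=\gamma_d.$$
Under any lottery, some $N_j$ therefore has expected average satisfaction at most $\gamma_d$. ∎

For $d=q^2$, constraints thus lower the optimal factor for lotteries from $(2q-1)/q^2$ to exactly $2/(q+1)$. The difference is less than $1/d$.

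Combining Theorem 9 with Lemma 3 gives a guarantee for single outcomes, with no restriction on the logical form of the constraint inside each block.

**Corollary 11.** *Suppose that $\mathcal C$ is $k$-decomposable, each issue has at most $d$ alternatives, and the ballots are consistent. For every $\varepsilon\in(0,1)$, some feasible outcome provides $(1-\varepsilon)\gamma_d$-$\mathrm{cohEJR}_{\mathcal C}$-$\beta$ with $\beta=\lceil(2k/\varepsilon)\ln(8dk/\varepsilon^2)\rceil$.*

The additive loss must grow at least linearly in $k$. To see this, we scale up the instance in Proposition 6 of CGN.

**Example 3.** Take $k\ge8$ binary issues, with $k$ divisible by $4$. Let $\mathcal C$ require that the first two issues receive equal decisions, and that the other $k-2$ issues receive equal decisions. Let each of the four feasible outcomes be the ballot of one voter.

Whatever the outcome, one voter has satisfaction $0$. She is $T$-cohesive for any set $T$ of $k/4$ issues containing the first two, and she has a deviation on those two. Hence $\alpha$-$\mathrm{cohEJR}_{\mathcal C}$-$\beta$ requires $\beta\ge\alpha k/4$. △

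## 7 Conclusion

We determined, for every $d$, the optimal factor for cohesiveness-EJR in unconstrained public decisions with $d$ alternatives per issue. It decays like $2/\sqrt d$, and the worst case consists of about $\sqrt d$ equal groups that claim the same issues. Local search with inverse-square weights reaches this factor asymptotically. With consistent ballots, the same asymptotic factor is available in expectation under every constraint, and for single outcomes under constraints with bounded blocks.

Three questions remain. First, Theorem 7 identifies a supremum: lotteries attain $c_d$, but we do not know whether single outcomes attain it with an additive loss that depends only on $d$. Second, we do not know whether every factor below $c_d$ can be reached in polynomial time. Third, for lotteries under constraints with consistent ballots and non-square $d$, we have only located the optimal factor between $\gamma_d$ and $c_d$.
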